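# Pseudoconvexity of the Sampling Foundational Transformer: A One-Dimensional Perspective

Claude

*Autonomous unpublished manuscript*

## Abstract

The Sampling Foundational Transformer (SFT) replaces softmax attention by a normalized ReLU of maxout scores. Its main theorem states that a layer with linear or GeLU activation is componentwise pseudoconvex in each of three groups of weights. In this paper, we prove all six cases by one short calculation: along a segment of weights, the derivative of the output is a positive function times a nondecreasing function. No result from generalized convexity is needed. We use the conventions of the original proof and show by counterexamples that they cannot be dropped. We also give a short proof of the accompanying $\Theta(n)$ estimate for the value gradient on $n$ tokens. The same argument shows that the claimed $\Theta(1)$ estimate for the query gradient is false.

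## 1 Introduction

Transformers (Vaswani et al., 2017) are hard to analyze as optimization problems, partly because attention is not convex in its weights. Nguyen et al. (2024), cited below as [SFT], designed a layer with a weaker property, pseudoconvexity. Their main theorem is stated informally as [SFT, Theorem 4.2] and formally as [SFT, Theorems B.6 and B.8]. It covers the query–key weights, the positional weights and the leak weights, with either a linear or a GeLU activation.

The original proof has several stages. For the linear activation, it imports a theorem on ratios of functions and treats the leak by a separate calculation. For GeLU, it also needs pseudoconcavity of the linear block and takes the quasiconvexity of GeLU as given. It then intersects level sets, examines stationary points, and imports a second theorem to pass from quasiconvexity back to pseudoconvexity.

In this work, we replace these stages by a direct check of the definition along a segment. The paper contributes:

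- A single proof for all three weight groups and both activations, using only one-variable calculus and including the required fact about GeLU,
- Counterexamples to four stronger readings of the theorem,
- A short proof of the value gradient estimate, and a correction of the query gradient estimate.

The complete proof of the main theorem is in Appendix B.2. It does not depend on the other results.

## 2 Related works

Three lines of work bear on our argument.

**Convexity of Attention.** Sahiner et al. (2022) and Ergen et al. (2022) study convex reformulations of attention models. The closest work is [SFT], which contains the only earlier proof of the theorem that we know. The layer and the statement are due to its authors. So is the observation that fixing the branches of max and ReLU makes the output a ratio of affine functions.

**Generalized Convexity.** Pseudoconvex functions go back to Mangasarian (1965). Ratios of affine functions are the classical examples of functions that are both pseudoconvex and pseudoconcave, a class characterized by Chew and Choo (1984). Testing such properties along lines is standard (Diewert et al., 1981), as are composition rules (Bereanu, 1972). Our proof combines these classical ideas with the standard integral formula for the Gaussian Mills ratio. It removes the two results imported by [SFT], which come from Cambini and Martein (2008) and Ivanov (2001).

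**Gradients at Initialization.** Noci et al. (2022) and Giorlandino and Goldt (2025) study gradient norms of softmax attention with random weights. We start from the same chain-rule reduction. For its lower bounds, [SFT] uses convex envelopes of rational functions. We instead compare the output at very negative and very positive queries.

## 3 Background

Let $\mathbf X\in\mathbb R^{n\times d}$ have rows $x_1,\dots,x_n$, called tokens. One attention head forms

$$\mathbf Q=\mathbf XW_Q+B_Q,\qquad \mathbf K=\mathbf XW_K+B_K,\qquad \mathbf V=\mathbf XW_V+B_V,$$

where $\mathbf Q,\mathbf K\in\mathbb R^{n\times m}$ and $\mathbf V\in\mathbb R^{n\times d}$. It scores each query against each key, normalizes the scores, and adds the resulting combination of values to the token. A feed-forward network (FFN) follows.

We write $\operatorname{SP}(s)=\log(1+e^s)$ for softplus. With $\varphi$ and $\Phi$ the standard normal density and distribution function, $\operatorname{GeLU}(s)=s\Phi(s)$ (Hendrycks and Gimpel, 2016).

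## 4 Method

### 4.1 Overview

We vary one group of weights, freeze the others, and follow one output entry along a segment. Section 4.2 defines this entry, and Section 4.3 states the results.

### 4.2 Attention Matrix Construction

SFT uses a leak vector $\mathbf C=\mathbf XW_C+B_C\in\mathbb R^n$, fixed relative features $r_{ij}$, and a constant $\epsilon\ge0$. Its attention is

$$
\begin{aligned}
\mathbf R_{\rm mul}[i,j]&=r_{ij}W_{R_1}+B_{R_1},\qquad \mathbf R_{\rm add}[i,j]=r_{ij}W_{R_2}+B_{R_2},\\
\mathbf A[i,j]&=\frac{\mathbf R_{\rm mul}[i,j]}{\sqrt m}\sum_{l=1}^m\max(\mathbf Q[i,l],\mathbf K[j,l])+\mathbf R_{\rm add}[i,j],\\
\operatorname{Attn}[i]&=x_i+\frac{\sum_j\operatorname{ReLU}(\mathbf A[i,j])\,\mathbf V[j]}{\sum_j\operatorname{ReLU}(\mathbf A[i,j])+\operatorname{SP}(\mathbf C[i])+\epsilon}.
\end{aligned}
$$

With a linear FFN, each output entry $M$ in row $i$ is an affine function of $\operatorname{Attn}[i]$. Thus

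$$
M=\mu+\frac ND,\qquad N=\sum_j v_j\operatorname{ReLU}(\mathbf A[i,j]),\qquad D=\sum_j\operatorname{ReLU}(\mathbf A[i,j])+\operatorname{SP}(\mathbf C[i])+\epsilon>0. \tag{1}
$$

The real numbers $\mu$ and $v_j$ depend only on the input, the value weights and the FFN.

The formal statement in [SFT] refers to an algorithm that does not appear in its text, and its architecture section differs from its appendix. We take the following conventions from its proofs.

1. **Domain.** The property is asserted for each output entry, on each region where the branches of max and ReLU are fixed. These are the "orthants" in the proof of [SFT, Theorem B.6].
2. **Activation.** An entry of the GeLU block is $\operatorname{GeLU}(M)$, as defined in the proof of [SFT, Theorem B.8].
3. **Leak.** Row $i$ has leak $\operatorname{SP}(\mathbf C[i])$, as in the proof of [SFT, Theorem B.6]. The formula in the architecture section sums the leak over tokens instead.
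4. **Positional scaler.** $\mathbf R_{\rm mul}$ is affine in its weights, as both proofs require when they treat these weights like the query–key weights. The architecture section applies an additional softplus.

Appendix B.1 shows that the theorem becomes false under the alternative to any one of these conventions.

### 4.3 Theoretical Analysis Summary

**Definition 4.1.** A differentiable function $F$ on an open convex set is *pseudoconvex* if $\langle\nabla F(\theta_0),\theta_1-\theta_0\rangle\ge0$ implies $F(\theta_1)\ge F(\theta_0)$ for all $\theta_0,\theta_1$ in that set.

**Theorem 4.2 (informal).** *With linear or GeLU activation, every output entry of the SFT layer is pseudoconvex in each of the three weight groups, wherever the branches of max and ReLU are fixed.*

The proof in Appendix B.2 has three steps:

- **Step 1:** The derivative of the activation is a positive function times a nondecreasing function.
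- **Step 2:** Along a segment, the derivative of $M$ has constant sign.
- **Step 3:** Hence an output derivative that starts nonnegative stays nonnegative.

A second result, [SFT, Theorem 4.3], asserts that the expected squared gradient norms for $W_V$ and $W_Q$ have orders $n$ and $1$. Only the first of these orders is correct.

**Theorem 4.3 (informal).** *At Gaussian initialization, with token norms and leaks bounded above and away from zero, the expected squared gradient norm is $\Theta(n)$ for $W_V$. For $W_Q$ it is $\Omega(n)$ and $O(n^2)$.*

Appendix B.3 gives the formal statement and its proof.

## 5 Conclusion

The pseudoconvexity of SFT follows from the sign of one derivative along a segment. The argument treats all weight groups and both activations together. A separate comparison of two queries gives lower bounds for both gradient norms.

**Limitations and Future Works.**

- Like the original theorem, ours concerns one output entry of one head, with no normalization after attention. It does not assert pseudoconvexity of a training loss.
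- The gradient theorem makes explicit some assumptions that [SFT] leaves unstated. Assumptions of this kind are necessary, since both gradients vanish at $\mathbf X=0$. We have not optimized the dependence of the constants on $d$ and $m$.

## A Notations

| Symbol | Meaning |
|---|---|
| $n,\ d,\ m$ | Number of tokens, token dimension, query–key dimension |
| $\mathbf A[i],\ \mathbf A[i,j]$ | A row and an entry of a matrix |
| $\lVert\cdot\rVert$ | Euclidean or Frobenius norm |
| $\mathbf 1$ | All-ones column vector |

## B Theoretical Analysis

Let $\theta$ denote the group of weights being varied. A **cell** is an open convex set of values of $\theta$ on which each of the functions $\mathbf Q[i,l]-\mathbf K[j,l]$ and $\mathbf A[i,j]$ is either everywhere nonnegative or everywhere nonpositive. The open orthants used in [SFT] are cells. For the leak weights, the whole parameter space is a cell.

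### B.1 Nonconvexity of Other Settings

This subsection justifies the conventions of Section 4.2 and is not used later.

**Theorem B.1.** *Pseudoconvexity can fail after any one of these changes:*

1. *the domain is the whole parameter space instead of a cell;*
2. *a linear map and a residual connection follow GeLU;*
3. *the leak is $\sum_j\operatorname{SP}(\mathbf C[j])$;*
4. *the scaler is $\mathbf R_{\rm mul}[i,j]=\operatorname{SP}(r_{ij}W_{R_1}+B_{R_1})$.*

*Proof.* Take $d=m=1$, $\mathbf V\equiv1$, $\mathbf K\equiv-2$ and $\mathbf R_{\rm add}\equiv0$. Unless varied below, take $\mathbf Q\equiv1$ and $\mathbf R_{\rm mul}\equiv1$. The biases supply all these constants. Put $z=\operatorname{Attn}[1]-x_1$ and $L=\operatorname{SP}(\mathbf C[1])+\epsilon$. It suffices to find, along a line of weights, a point with zero derivative that is not a minimizer.

1. Let $n=1$ and $B_Q=t$. Then $M=1-z=L/(L+\operatorname{ReLU}(t))$ is constant near $t=-1$ and smaller at $t=1$.
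2. Let $n=1$, $x_1=0$ and $B_Q=t>0$, so $z=t/(t+L)$. With $s=2z-1$, the output $z-\operatorname{GeLU}(s)=\tfrac12-s(\Phi(s)-\tfrac12)$ has a strict maximum at $t=L$.
3. The function $H(t)=\operatorname{SP}(t)+\operatorname{SP}(-t)=\log(2+2\cosh t)$ has a strict minimum at $0$. Let $n=2$, $(x_1,x_2)=(1,-1)$ and $(W_C,B_C)=(t,0)$. Then $M=z=2/(2+\epsilon+H(t))$ has a strict maximum at $0$.
4. Let $n=2$, $(r_{11},r_{12})=(1,-1)$ and $(W_{R_1},B_{R_1})=(t,0)$. Then $M=1-z=L/(L+H(t))$ has a strict maximum at $0$.

The last three maxima lie inside cells. Examples 1, 3 and 4 also apply to $\operatorname{GeLU}(M)$, because $M>0$ and GeLU is strictly increasing on $(0,\infty)$. ∎

### B.2 Convexity of SFT

**Theorem B.2 (main theorem).** *Let $h$ be the identity or GeLU, and let $M$ be any output entry (1). For every input and all values of the frozen weights, $h\circ M$ is pseudoconvex*

- *(a) in $(W_Q,B_Q,W_K,B_K)$, on every cell;*
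- *(b) in $(W_{R_1},B_{R_1},W_{R_2},B_{R_2})$, on every cell;*
- *(c) in $(W_C,B_C)$, on the whole space.*

*Proof.* **Step 1.** We have $h'=p\psi$ with $p>0$ and $\psi$ nondecreasing. For the identity, take $p=\psi=1$. For GeLU, $h'(s)=s\varphi(s)+\Phi(s)$, so take $p=\varphi$ and

$$\psi(s)=s+\int_0^\infty\frac{\varphi(s-r)}{\varphi(s)}\,dr=s+\int_0^\infty e^{sr-r^2/2}\,dr .$$

Both terms increase with $s$.

**Step 2.** Take $\theta_0,\theta_1$ in the domain and restrict (1) to $\theta_0+t(\theta_1-\theta_0)$, $0\le t\le1$. In (a) and (b), every max and ReLU stays on one branch, so $N=N_0+N_1t$ and $D=D_0+D_1t$. In (c), $N$ is constant and $\mathbf C[i]=C_0+C_1t$. Respectively,

$$M'(t)=(N_1D_0-N_0D_1)\cdot\frac1{D^2}\qquad\text{or}\qquad M'(t)=-NC_1\cdot\frac{\operatorname{SP}'(C_0+C_1t)}{D^2}.$$

In all cases $M'(t)=\kappa\,\omega(t)$, with $\kappa$ constant and $\omega>0$.

**Step 3.** For $f(t)=h(M(t))$, the chain rule gives

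$$f'(t)=\underbrace{p(M(t))\,\omega(t)}_{\text{positive}}\cdot\underbrace{\kappa\,\psi(M(t))}_{\text{nondecreasing}} .$$

Indeed, $\psi\circ M$ is nondecreasing if $\kappa\ge0$ and nonincreasing if $\kappa<0$. So $f'(0)\ge0$ implies $f'\ge0$ on $[0,1]$, and hence $f(1)\ge f(0)$. This is Definition 4.1. ∎

**Remark B.3.** Frozen quantities enter the proof only as constants, so it also covers the following variants.

- With the summed leak, (a) and (b) still hold.
- With the softplus scaler, (a) and (c) still hold. Part (b) holds with the entries of $\mathbf R_{\rm mul}$ as variables in place of $W_{R_1},B_{R_1}$.
- The hypothesis of no sampling in [SFT] is unnecessary. Once its weights and noise are fixed, the sampler takes fixed linear combinations of keys, values and positional terms, which leaves Step 2 unchanged.

### B.3 Gradient Analysis of SFT

As in [SFT, Theorem B.9], we omit biases and positional terms and treat the leaks as positive constants $c_i$. For a row vector $q\in\mathbb R^m$, put

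$$T_j(q)=\operatorname{ReLU}\Big(\frac1{\sqrt m}\sum_l\max\big(q[l],(x_jW_K)[l]\big)\Big),\qquad y_i(q)=\frac{\sum_jT_j(q)\,x_j}{c_i+\sum_jT_j(q)}.$$

The output is $\mathbf{Sa}[i]=y_i(q_i)W_V+\alpha x_i$, where $q_i=x_iW_Q$ and $\alpha$ is a constant.

**Theorem B.4.** *Fix $d,m$, $\sigma>0$ and $0<a\le b$. Suppose that all $\|x_j\|$ and $c_j$ lie in $[a,b]$, and that the entries of $W_Q,W_K,W_V$ are independent $\mathcal N(0,\sigma^2)$. Then*

$$\mathbb E\Big\|\frac{\partial\mathbf{Sa}}{\partial W_V}\Big\|^2=\Theta(n),\qquad \mathbb E\Big\|\frac{\partial\mathbf{Sa}}{\partial W_Q}\Big\|^2=\Omega(n)\ \text{ and }\ O(n^2),$$

*with constants depending only on $d,m,\sigma,a,b$.*

*Proof.* Let $J_i$ be the Jacobian of $y_i$ in $q$. It exists off finitely many hyperplanes, each of which fixes the sum of a nonempty set of coordinates of $q$. The chain rule and the independence of $W_V$ give

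$$\mathbb E\Big\|\frac{\partial\mathbf{Sa}}{\partial W_V}\Big\|^2=d\sum_i\mathbb E\|y_i(q_i)\|^2,\qquad \mathbb E\Big\|\frac{\partial\mathbf{Sa}}{\partial W_Q}\Big\|^2=d\sigma^2\sum_i\|x_i\|^2\,\mathbb E\|J_i(q_i)\|^2. \tag{2}$$

Fix $i$ and write $y=y_i$, $J=J_i$. The query $q_i\sim\mathcal N(0,\sigma^2\|x_i\|^2I_m)$ is independent of $W_K$. Its density is at least a constant $\rho>0$ on the cube $[-b-1,b+1]^m$.

**Lower bounds.** Let $u=W_K\mathbf 1/\sqrt m$ if $\|W_K\|\le1$, and $u=0$ otherwise. Then $\|u\|\le1$, and the law of $u$ is invariant under orthogonal maps. Hence $\mathbb Eu=0$ and $\mathbb E[\operatorname{ReLU}(xu)^2]=\gamma\|x\|^2$ for every row vector $x$, with a constant $\gamma>0$.

Set $F(q)=\mathbb E[y(q)u]$. Only the event $u\ne0$ contributes, and on it all key coordinates lie in $[-b,b]$.

- If every $q[l]\le-b$, then on this event $T_j=\operatorname{ReLU}(x_ju)\le b$. Thus $y(q)u\ge\sum_j\operatorname{ReLU}(x_ju)^2/(2nb)$, and $F(q)\ge\delta:=\gamma a^2/(2b)$.
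- If every $q[l]\ge b$, then on this event $y(q)$ is a fixed vector. Thus $F(q)=0$.

Let $U=[-b-1,-b]^m$, which has volume one. The first case and Cauchy–Schwarz give

$$\mathbb E\|y(q_i)\|^2\ge\rho\int_UF(q)^2\,dq\ge\rho\delta^2.$$

Now let $w=(2b+1)\mathbf 1^\top$ and $q\in U$. The segment from $q$ to $q+w$ stays in the cube and meets each exceptional hyperplane at most once. Along it, $y$ is continuous and piecewise smooth, so

$$\delta\le F(q)-F(q+w)\le\|w\|\int_0^1\mathbb E\|J(q+tw)\|\,dt.$$

Square, apply Cauchy–Schwarz, and integrate over $U$:

$$\delta^2\le\|w\|^2\int_0^1\!\!\int_{U+tw}\mathbb E\|J(q)\|^2\,dq\,dt\le\frac{\|w\|^2}{\rho}\,\mathbb E\|J(q_i)\|^2.$$

Both sums in (2) are therefore $\Omega(n)$.

**Upper bounds.** Since $\|y\|\le b$, the first sum is $O(n)$. For the second, put $D=c_i+\sum_jT_j\ge a$ and let $\partial_l$ denote the derivative in $q[l]$. Since $0\le\partial_lT_j\le1$,

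$$\|\partial_ly\|^2=\Big\|\frac{\sum_j(\partial_lT_j)(x_j-y)}{D}\Big\|^2\le4b^2\frac{(\partial_lD)^2}{D^2}\le4b^2n\,\partial_l\Big(-\frac1D\Big).$$

The integral of the right side over $q[l]\in\mathbb R$ is at most $4b^2n/a$. The coordinates of $q_i$ are independent, with densities at most $1/(\sigma a)$. Hence $\mathbb E\|J(q_i)\|^2=O(n)$, and the second sum is $O(n^2)$. ∎

**Remark B.5.** The $O(1)$ query bound of [SFT] thus fails for every sequence of inputs satisfying these assumptions. Moreover, the order $n^2$ is attained. Take $m=1$, all $x_j=x$ and all $c_j=c$. The event $xW_K<0<q_i<c/n$ has probability $\Omega(1/n)$, and on it

$$\|J(q_i)\|=\frac{nc\|x\|}{(c+nq_i)^2}\ge\frac{n\|x\|}{4c}.$$

Each of the $n$ terms of the second sum in (2) is then $\Omega(n)$.
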